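\documentclass[onecolumn,english,amsmath,amssymb]{revtex4}
\usepackage[T1]{fontenc}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{A finite de Finetti theorem for homogeneous matrix product states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ensembles of homogeneous matrix product states (MPS) model the statistical
mechanics of physically accessible states, but they are usually introduced by
hand. For product states, the quantum de Finetti theorem derives the ensemble
from a symmetry. Here we do the same for MPS of any rank (bond dimension)
$\chi$. The symmetry is a linear exclusion rule: the wave function vanishes
when $\chi^2+1$ segments of the chain, of arbitrary lengths, are
antisymmetrized. Every superposition of homogeneous MPS of rank $\chi$ obeys
this rule. We prove that the position-averaged $L$-site density matrix of any
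$N$-site state obeying the rule is within $\epsilon$, in trace norm, of a
mixture of stationary MPS of the same rank $\chi$, once $N$ exceeds a fixed
polynomial in $\chi$, $L$, $1/\epsilon$ and the local dimension. No gap,
injectivity or translation invariance is assumed. As consequences, we
characterize the average states of ensembles of stationary MPS on the infinite
chain, and we show that the hierarchy of bond dimension witnesses of
Navascu\'es and V\'ertesi for infinite chains is complete, a question they left
open.
\end{abstract}

\maketitle

\section{introduction}

A closed quantum system has a single state, and yet its local properties are
often well described by an ensemble. Two kinds of argument explain this. The
first is typicality: almost all vectors in a large subspace have nearly the
same local properties as the uniform mixture on that subspace
\cite{PoShWi,GoLeTu}. The second is symmetry: by the quantum de Finetti
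theorem, every permutation-symmetric vector is locally close to an ensemble of
product states \cite{Sto,HuMo,KoRe,ChKoMi}. The symmetry argument has no
exceptional states, and it says what the members of the ensemble are. However,
those members carry no correlations.

Garnerone, de Oliveira and Zanardi \cite{GaOlZa} brought typicality to a class
of correlated and physically accessible states. They introduced ensembles of
homogeneous random Matrix Product States (MPS), in which one random tensor is
repeated along the chain, and asked for a better understanding of the average
state of their ensemble. Later work established maximum entropy and
equilibration properties for particular distributions of the tensors
\cite{CoGoPe,GoJuNe,HaBeRo}. For rank one, the averages of homogeneous
ensembles are the mixtures that appear in de Finetti's theorem. This suggests
asking which symmetry characterizes them for higher rank, and whether that
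symmetry forces a finite chain to look like an ensemble of random MPS.

The closest earlier work is by Navascu\'es and V\'ertesi \cite{NaVe}. They, and
Werner before them \cite{Wer}, observed that homogeneous MPS of rank $\chi$ are
annihilated by the polynomial identities of $\chi\times\chi$ matrices and span
a space of only polynomial dimension (see also \cite{LaMoSe}). On this basis
Ref.~\cite{NaVe} builds a hierarchy of necessary conditions for a state of the
infinite chain to be a mixture of rank-$\chi$ MPS. It notes that the hierarchy
is complete for $\chi=1$ and $\chi=\infty$, and leaves all other values open.
Classically, de Finetti theorems with memory are known for Markov chains
\cite{DiFr,Zam,BaLaNe}, where the memory is visible in the data. The memory of
an MPS is hidden, and different tensors can interfere. Recent refinements of
the quantum theorem \cite{YeBeDa,KoZe} retain the assumption of permutation
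symmetry.

In the present work we prove a de Finetti theorem for every rank. It holds on
finite chains, for local density matrices averaged over position. It does not
increase the rank, and the chain length it requires is polynomial in all the
parameters. We first describe the symmetry, then prove the theorem, and finally
discuss its consequences and its sharpness.

\section{superpositions of matrix product states}

Consider $N$ sites of local dimension $D\geq2$. Basis states are labeled by
words $w=i_1\cdots i_k$ in the letters $1,\dots,D$, with length $|w|=k$. For
matrices $A^1,\dots,A^D$ we write $A^w=A^{i_k}\cdots A^{i_1}$, and
$A^\emptyset=\I$ for the empty word. A \emph{homogeneous MPS of rank $\chi$} is
a vector
\[
|\psi\rangle=\sum_{|w|=N}\Tr(BA^w)\,|w\rangle,
\]
where the $A^i$ and the boundary matrix $B$ are arbitrary $\chi\times\chi$
matrices. Periodic and open boundary conditions correspond to $B=\I$ and
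$B=|\phi_I\rangle\langle\phi_F|$. We denote by $\mathcal S_{N,\chi}$ the linear
span of all these vectors. Its elements need not be MPS of bounded rank: already
$\mathcal S_{N,1}$ is the whole symmetric subspace.

A \emph{stationary MPS of rank $\chi$} \cite{FaNaWe} consists of
$\chi\times\chi$ matrices $A^i$ and a density matrix $\Lambda$ with
\begin{equation}
\sum_iA^{i\dagger}A^i=\I,\qquad\sum_iA^i\Lambda A^{i\dagger}=\Lambda.
\label{eq:stat}
\end{equation}
It defines a translation-invariant state of the infinite chain, whose $L$-site
density matrix is
\begin{equation}
\sum_{|v|=|w|=L}\Tr(A^w\Lambda A^{v\dagger})\,|w\rangle\langle v|.
\label{eq:marg}
\end{equation}
Smaller ranks are included, by adding a diagonal block on which $\Lambda$
vanishes. An \emph{ensemble} is a probability measure on the compact set
(\ref{eq:stat}). The $L$-site density matrices of all ensemble averages form a
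compact convex set $\mathcal K_{L,\chi}$. The matrix (\ref{eq:marg}) is
supported on $\mathcal S_{L,\chi}$, since it equals
$\sum_{k,l}|\psi_{kl}\rangle\langle\psi_{kl}|$ with
$\langle w|\psi_{kl}\rangle=\langle k|A^w\sqrt\Lambda|l\rangle$.

For a vector on $N$ sites write $\Psi(w)=\langle w|\Psi\rangle$, and set
$\Psi(w)=0$ if $|w|\neq N$. We say that $\Psi$ obeys the \emph{exclusion rule of
order $r$} if
\begin{equation}
\sum_{\pi\in S_{r+1}}\operatorname{sgn}(\pi)\,
\Psi\big(y_0\,x_{\pi(1)}\,y_1\,x_{\pi(2)}\cdots x_{\pi(r+1)}\,y_{r+1}\big)=0
\label{eq:rule}
\end{equation}
for all words $x_1,\dots,x_{r+1}$ and $y_0,\dots,y_{r+1}$. The words may be
empty and may have different lengths. These vectors form a subspace
$\mathcal C_{N,r}$. For $r=1$ the rule is permutation symmetry. In general it is
the Capelli identity of ring theory. An alternating multilinear function of
$\chi^2+1$ matrices of size $\chi$ vanishes, and therefore
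\begin{equation}
\mathcal S_{N,\chi}\subseteq\mathcal C_{N,\chi^2}.\label{eq:incl}
\end{equation}
The rule itself makes no reference to tensors or to an ancilla. In the next
section we recover both from it.

\section{ensembles from the exclusion rule}

For a density matrix $\rho$ on $N$ sites, let $\rho_{[s+1,s+L]}$ be its marginal
on the sites $s+1,\dots,s+L$, and put
\[
\rho^{(L)}=\frac1M\sum_{s=0}^{M-1}\rho_{[s+1,s+L]},\qquad M=N-L+1.
\]
For a translation-invariant state, such as a superposition of periodic MPS, all
the terms are equal.

\medskip\noindent\textbf{Theorem.} \emph{There is an absolute constant $c$ with
the following property. Let $D\geq2$, $\chi,L\geq1$, $0<\epsilon\leq1$,
$1\leq r<(\chi+1)^2$, and}
\begin{equation}
N\geq c\,D\,\chi^{28}L^{40}\epsilon^{-45}\ln(D\chi L/\epsilon).\label{eq:N}
\end{equation}
\emph{Then for every density matrix $\rho$ supported on $\mathcal C_{N,r}$, and
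in particular for every $\rho$ supported on $\mathcal S_{N,\chi}$, there is
$\omega\in\mathcal K_{L,\chi}$ with $\|\rho^{(L)}-\omega\|_1\leq\epsilon$.}
\medskip

The proof has three steps. We first cut the chain into blocks whose lengths are
in superposition, and show that measuring some blocks confines another one to a
subspace of dimension $r$. A block has two ends, and the second step uses this
to reduce $r$ to $\chi$. The third step turns an almost stationary state of rank
almost $\chi$ into an exact stationary MPS. The standard facts we use are listed
in appendix A.

By the minimax theorem,
\[
\min_{\omega\in\mathcal K_{L,\chi}}\tfrac12\|\rho^{(L)}-\omega\|_1
=\max_{0\leq h\leq\I}\ \min_{\omega\in\mathcal K_{L,\chi}}
\Tr h(\rho^{(L)}-\omega).
\]
We therefore fix an $L$-site observable $0\leq h\leq\I$, put
$e=\Tr h\rho^{(L)}$, and look for one stationary MPS of rank $\chi$ in which $h$
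has expectation value at least $e-\epsilon/2$. Define, in this order,
\begin{equation}
\eta=\frac{\epsilon}{18},\quad
\beta=\frac{\eta^2}{102^2\chi L^2},\quad
t=\Big\lceil\frac2\beta\Big\rceil,\quad
\mu=\frac4{\beta^2},\quad
n=\Big\lceil\frac{48r\mu t}{\eta\beta^4}\Big\rceil,\quad
b=\frac{2\mu n}{\eta}.\label{eq:par}
\end{equation}
Let $m$ be the least positive integer such that
\begin{equation}
m\geq\frac{2\mu(\Theta+1)}{\eta},\qquad\Theta=n(D+1)(r+1)^2\ln(m+1).
\label{eq:m}
\end{equation}
The only condition on the length of the chain that we shall need is
\begin{equation}
\delta\equiv\frac{m(b+n)}{M}\leq\frac{\eta}{4\mu}.\label{eq:delta}
\end{equation}
Since $r\leq3\chi^2$, we have $n=O(\chi^2\beta^{-7}\eta^{-1})$,
$b=O(\chi^2\beta^{-9}\eta^{-2})$ and
$m=O(D\chi^6\beta^{-9}\eta^{-2}\ln(D\chi L/\epsilon))$. Thus (\ref{eq:delta})
asks for $M$ of order $D\chi^8\beta^{-20}\eta^{-5}\ln(D\chi L/\epsilon)$, and it
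follows from (\ref{eq:N}) when $c$ is large enough.

\subsection{The chain as its own ancilla}

We describe $\rho$ in the language of sequential generation \cite{ScSoVe},
taking as ancilla the part of the chain that has not yet been read. Let
$\mathcal H_A$ have the words of length at most $N$ as an orthonormal basis, and
define
\[
S^i|jw\rangle=\delta_{ij}|w\rangle,\qquad
S^i|\emptyset\rangle=\delta_{i1}|1^N\rangle.
\]
The second equation only serves to make $\sum_iS^{i\dagger}S^i=\I$. We regard
$\rho$ as a state on $\mathcal H_A$, and introduce the mutually commuting
channels
\[
\Phi(\sigma)=\sum_iS^i\sigma S^{i\dagger},\qquad
E_s=\frac1s\sum_{k=0}^{s-1}\Phi^k,\qquad
G=\frac1b\sum_{k\geq0}\Big(1-\frac1b\Big)^k\Phi^k.
\]
They discard one site, a uniform number of sites, and a geometric number of
sites, respectively. Cancelling common terms gives, for every state $\sigma$,
\begin{equation}
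\|\Phi^kE_s\sigma-E_s\sigma\|_1\leq2k/s.\label{eq:slow}
\end{equation}
The state of the next $L$ sites is
\[
\omega_L(\sigma)=\sum_{|v|=|w|=L}\Tr(S^w\sigma S^{v\dagger})|w\rangle\langle v|,
\]
so that $\omega_L(E_M\rho)=\rho^{(L)}$.

A \emph{block} is a system with Hilbert space
$\mathcal F=(\mathbb C^{D+1})^{\otimes n}$. It stores a word of length less than
$n$, padded on the left with a new blank symbol. A block is cut from the chain
by the isometry
\[
J=\frac1{\sqrt n}\sum_{|w|<n}|w\rangle\otimes S^w
\ :\ \mathcal H_A\to\mathcal F\otimes\mathcal H_A.
\]
The marginal of $J\sigma J^\dagger$ on $\mathcal H_A$ is $E_n\sigma$. We call
$\Gamma(\sigma)$ its marginal on $\mathcal F$.

\subsection{Confining a block to $r$ dimensions}

The exclusion rule enters only through the following lemma, which is proved in
appendix B.

\medskip\noindent\textbf{Lemma 1.} \emph{Let $\rho$ be supported on
$\mathcal C_{N,r}$, and let $\ell_1,\dots,\ell_m\geq0$ be integers with
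$\sum_j\ell_j+mn\leq N$. Produce $m$ blocks by applying
$\Phi^{\ell_1},J,\dots,\Phi^{\ell_m},J$ in this order. For each $j\leq m$ there
is a measurement of the first $j-1$ blocks, independent of $\rho$ and of the
$\ell$'s, whose outcome is a projector $\Pi$ on $\mathcal F$ of rank at most
$r$, such that the following holds. If $p_j$ is the probability that, after this
measurement alone, block $j$ is found outside $\Pi$, then
$\sum_jp_j\leq\Theta+1$.}
\medskip

We use the lemma with random gaps: start from $E_M\rho$, and apply $G$ followed
by $J$ a total of $m$ times. The starting position is uniform on
$\{0,\dots,M-1\}$, and each geometric gap has mean less than $b$. Hence the
length condition of the lemma fails with probability at most $\delta$. After
averaging over the gaps, some $j$ therefore has
$p_j\leq(\Theta+1)/m+\delta$.

Let $\xi_\Pi$ be the state of the ancilla after $j-1$ rounds, conditioned on the
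outcome $\Pi$. Writing $\Ex$ for the average over outcomes, we have
\[
\Ex\,\Tr\big[(\I-\Pi)\Gamma(G\xi_\Pi)\big]\leq\frac{\Theta+1}m+\delta,\qquad
\Ex\,G\xi_\Pi=G(E_nG)^{j-1}E_M\rho.
\]
By (\ref{eq:slow}) the last state is within $2\delta$ of $E_M\rho$ in trace norm,
so that $\Ex\Tr h\,\omega_L(G\xi_\Pi)\geq e-\delta$. Moreover (\ref{eq:m}) and
(\ref{eq:delta}) give $\delta+\mu[(\Theta+1)/m+\delta]\leq\eta$. We can thus fix
an outcome $\Pi$, with conditional state $\xi$, for which the linear functional
\[
f(\sigma)=\Tr h\,\omega_L(\sigma)-\mu\Tr\big[(\I-\Pi)\Gamma(\sigma)\big]
\]
satisfies
\begin{equation}
f(G\xi)\geq e-\eta.\label{eq:start}
\end{equation}
Note that $|f(\sigma)|\leq\mu$ for all states.

\subsection{From $r$ to $\chi$}

If the two ends of a block were uncorrelated, its rank would be the product of
the ranks at the two ends. We have no bound on the correlation length, so we
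obtain uncorrelated ends from a variational problem. Let $u$ maximize
\[
W(\sigma)=b\,f(G\sigma)+\eta n\,\|E_n\sigma\|_2^2
\]
over all states on $\mathcal H_A$. Since $W(u)\geq W(\xi)$ and $b\geq n$,
Eq.~(\ref{eq:start}) gives $f(Gu)\geq e-2\eta$.

We first show that the averages of $f$ over shorter times are also large. The
definition of $G$ gives $b(G-G\Phi)=\mathrm{id}-G\Phi$, and therefore
\begin{equation}
b(G-G\Phi^s)=sE_s-\sum_{k=1}^sG\Phi^k.\label{eq:res}
\end{equation}
From (\ref{eq:res}) and (\ref{eq:slow}), respectively, we get
\begin{equation}
b\,|f(Gu)-f(G\Phi^ku)|\leq2\mu k,\qquad
\big|\,\|E_nu\|_2^2-\|E_n\Phi^ku\|_2^2\,\big|\leq4k/n.\label{eq:drift}
\end{equation}
The inequality $W(u)\geq W(\Phi^su)$, combined with (\ref{eq:res}) and
(\ref{eq:drift}), yields for $1\leq s\leq n$
\begin{equation}
f(E_su)\geq\frac1s\sum_{k=1}^sf(G\Phi^ku)-4\eta
\geq f(Gu)-\frac{2\mu n}b-4\eta\geq e-7\eta.\label{eq:short}
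\end{equation}

Now put $\tau=E_tu$ and $\tau'=E_n\tau$. By (\ref{eq:slow}),
$\|\tau'-E_nu\|_1\leq2t/n$, and $t/n\leq\eta$. Using (\ref{eq:short}) with $s=t$
and $s=n$, and (\ref{eq:slow}) with $k=1$, we see that both $\sigma=\tau$ and
$\sigma=\tau'$ satisfy
\begin{equation}
\Tr h\,\omega_L(\sigma)\geq e-8\eta,\qquad\|\Phi\sigma-\sigma\|_1\leq\beta.
\label{eq:both}
\end{equation}
Equation (\ref{eq:short}) also gives $f(\tau)\geq-1$, and hence
\begin{equation}
\Tr\big[(\I-\Pi)\Gamma(\tau)\big]\leq2/\mu=\beta^2/2.\label{eq:conf}
\end{equation}

Next we use the quadratic term of $W$. The first bound in (\ref{eq:drift}) and
the estimate $\|\tau'-E_nu\|_1\leq2t/n$ show that
$W(u)-W(\tau)\leq2\mu t+4\eta t\leq6\mu t$. If $\sigma$ is any random state with
mean $\tau$, then
\[
W(u)\geq\Ex\,W(\sigma)=W(\tau)+\eta n\,\Ex\|E_n\sigma-\tau'\|_2^2.
\]
Consequently, for every such decomposition of $\tau$,
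\begin{equation}
\Ex\|E_n\sigma-\tau'\|_2^2\leq\frac{6\mu t}{\eta n}\leq\frac{\beta^4}{8r}.
\label{eq:var}
\end{equation}
Diagonalize $\tau=\sum_k\lambda_k|k\rangle\langle k|$, purify it as
$|\tau\rangle=\sum_k\sqrt{\lambda_k}|k\rangle|k\rangle$, and let
$\Omega=(E_n\otimes\mathrm{id})(|\tau\rangle\langle\tau|)$. Then
\[
\|\Omega-\tau'\otimes\tau\|_2^2
=\sum_k\lambda_k^2\,\|E_n(|k\rangle\langle k|)-\tau'\|_2^2
+\sum_{k\neq l}\lambda_k\lambda_l\,\|E_n(|k\rangle\langle l|)\|_2^2.
\]
The first sum is at most the left side of (\ref{eq:var}) for the spectral
decomposition of $\tau$. The second sum equals the left side of (\ref{eq:var})
for the decomposition into the vectors
$\sum_k\sqrt{\lambda_k}\,e^{i\theta_k}|k\rangle$ with independent uniform
phases. It follows that
\begin{equation}
\|\Omega-\tau'\otimes\tau\|_2\leq\frac{\beta^2}{2\sqrt r}.\label{eq:prod}
\end{equation}

The states $\Omega$ and $\Gamma(\tau)$ are complementary marginals of the pure
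state $(J\otimes\I)|\tau\rangle$, so they have the same nonzero eigenvalues. By
(\ref{eq:conf}) and Ky Fan's principle there is a projector $Q$ of rank at most
$r$ with $\Tr Q\Omega\geq1-\beta^2/2$. Since $\|Q\|_2\leq\sqrt r$,
Eq.~(\ref{eq:prod}) gives $\Tr Q(\tau'\otimes\tau)\geq1-\beta^2$. The $r$ largest
eigenvalues of $\tau'\otimes\tau$ therefore sum to at least $1-\beta^2$.

Let $T(\sigma)$ denote the sum of all eigenvalues of $\sigma$ except the $\chi$
largest. List the eigenvalues $\lambda'_k$ of $\tau'$ and $\lambda_l$ of $\tau$
in decreasing order. There are $(\chi+1)^2-1\geq r$ pairs
$(k,l)\neq(\chi+1,\chi+1)$ with $k,l\leq\chi+1$. Each of their products
$\lambda'_k\lambda_l$ is at least as large as any product with both indices
above $\chi$. The $r$ largest eigenvalues can thus be chosen to avoid all
products of the latter kind, and we obtain
\[
T(\tau')\,T(\tau)\leq\beta^2.
\]
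At least one of the two states $\sigma\in\{\tau,\tau'\}$ has
$T(\sigma)\leq\beta$, and by (\ref{eq:both}) either one will serve.

\subsection{The stationary state}

The last step is the following lemma, which is proved in appendix C.

\medskip\noindent\textbf{Lemma 2.} \emph{Let $\sigma$ be a state on
$\mathcal H_A$ with $\|\Phi\sigma-\sigma\|_1\leq\beta$ and
$T(\sigma)\leq\beta$, where $\beta\leq1$. Then there is a stationary MPS of rank
$\chi$ whose $L$-site density matrix is within $102L\sqrt{\chi\beta}$ of
$\omega_L(\sigma)$ in trace norm.}
\medskip

By (\ref{eq:par}) this error equals $\eta$. In view of (\ref{eq:both}), the
expectation value of $h$ in the resulting MPS is at least
$e-9\eta=e-\epsilon/2$. This proves the theorem. \hfill$\square$

\section{consequences}

We begin with the average states of ensembles on the infinite chain.

\medskip\noindent\textbf{Corollary 1.} \emph{For a translation-invariant state of
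the infinite chain the following are equivalent: (i) it is the average of an
ensemble of stationary MPS of rank $\chi$; (ii) for every $N$, its $N$-site
marginal is supported on $\mathcal S_{N,\chi}$; (iii) for every $N$, its $N$-site
marginal is supported on $\mathcal C_{N,\chi^2}$.}
\medskip

We saw in section II that (i) implies (ii) and that (ii) implies (iii). If (iii)
holds, the theorem with $N\to\infty$ puts the $L$-site marginal in
$\mathcal K_{L,\chi}$ for every $L$. The ensembles that reproduce this marginal
form a nonempty weakly compact set, which decreases with $L$. Any ensemble in
the intersection of these sets proves (i).

The hierarchy of \cite{NaVe} for infinite chains asks, at level $N$, for an
$N$-site extension of the given local data that is supported on
$\mathcal S_{N,\chi}$ and satisfies further constraints. One of these forces its
$L$-site marginals to coincide. By the theorem, data at distance more than
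$\epsilon$ from $\mathcal K_{L,\chi}$ are rejected at every level satisfying
(\ref{eq:N}). \emph{The hierarchy is therefore complete for every $\chi$}, even
without its partial transpose constraints. The corresponding statement about
energies is the following.

\medskip\noindent\textbf{Corollary 2.} \emph{Let $h$ be a Hermitian $L$-site
interaction, and let $e_\chi$ be its lowest expectation value among stationary
MPS of rank $\chi$. Let $e_{N,\chi}$ be the lowest eigenvalue of the compression
of $M^{-1}\sum_sh_{[s+1,s+L]}$ to $\mathcal S_{N,\chi}$. If (\ref{eq:N}) holds,
then}
\[
e_\chi-\epsilon\|h\|_\infty\leq e_{N,\chi}\leq e_\chi.
\]

The upper bound holds because the $N$-site marginal of the optimal stationary
MPS is supported on $\mathcal S_{N,\chi}$. The lower bound is the theorem applied
to the lowest eigenvector. Thus no superposition of homogeneous MPS of rank
$\chi$, whatever the number of terms and the size of the coefficients, improves
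the limiting energy density of the best stationary one. The nonconvex
variational problem is also the limit of eigenvalue problems, whose dimension
is at most $\chi^2\binom{N+D\chi^2-1}{N}$ \cite{NaVe}.

We can also combine the theorem with typicality in the sense of \cite{PoShWi}.

\medskip\noindent\textbf{Corollary 3.} \emph{Under the hypotheses of the theorem,
let $\mathcal R\subseteq\mathcal C_{N,r}$ be a subspace of dimension $d$. There
is a single $\omega\in\mathcal K_{L,\chi}$ such that a uniformly random pure
state $\rho$ in $\mathcal R$ satisfies
$\Ex\|\rho^{(L)}-\omega\|_1\leq\epsilon+D^L/\sqrt d$.}
\medskip

To see this, apply the theorem to $\overline\rho=\Ex\rho$, and put
$\Delta=\rho^{(L)}-\overline\rho^{(L)}$. In an orthogonal basis of $D^{2L}$
unitaries $U$ we have
$\|\Delta\|_1^2\leq D^L\|\Delta\|_2^2=\sum_U|\Tr U\Delta|^2$. Each term has mean
at most $1/d$ (appendix A), which proves the claim. For
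$\mathcal R=\mathcal S_{N,\chi}$ we have $d\geq N+1$. Hence, for fixed $D$,
$\chi$ and $L$ and large $N$, most superpositions of homogeneous MPS are locally
described by one and the same ensemble of random MPS of rank $\chi$.

Finally we discuss which features of the theorem are necessary. The condition
$r<(\chi+1)^2$ is sharp. An injective stationary MPS of rank $\chi+1$ obeys the
rule of order $(\chi+1)^2$. It is a pure state of the infinite chain, and its
long marginals have rank $(\chi+1)^2$ \cite{FaNaWe}. If all its marginals
belonged to the sets $\mathcal K_{L,\chi}$, it would be an ensemble average by
the compactness argument above. By purity it would then equal a stationary MPS
of rank $\chi$, whose marginals have rank at most $\chi^2$.

The average over positions cannot be dropped either. The matrices
$A^1=\mathrm{diag}(1,z)$ and $A^2=|2\rangle\langle1|$, with
$B=|1\rangle\langle2|$, generate $\sum_kz^k|1^{N-1-k}21^k\rangle$. Varying $z$
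shows that $\mathcal S_{N,2}$ contains a single defect at any prescribed site.
For the state $|21^{N-1}\rangle$, the two one-site marginals of $\rho^{(2)}$
differ by $2/(N-1)$ in trace norm. For $\chi\geq2$ and $L=2$ the error therefore
cannot, in general, be smaller than $1/(N-1)$.

\section{conclusions}

We have shown that ensembles of homogeneous random MPS follow from a linear
symmetry, as ensembles of product states follow from permutation symmetry. If no
$r+1$ segments of a chain can be antisymmetrized, its position-averaged local
state is close to a mixture of stationary MPS of rank $\lfloor\sqrt r\rfloor$,
provided the chain has at least the polynomial length (\ref{eq:N}). This rank is
optimal.

We have not tried to optimize the exponents. For fixed $D$, $\chi$ and $L$ our
error is $O((\ln N/N)^{1/45})$, while our lower bound is of order $1/N$, and it
would be interesting to close this gap. The proof also does not identify the
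ensemble in corollary 3, or compare it with the Haar ensemble of \cite{GaOlZa}.
A further question is whether a similar rule characterizes mixtures of
homogeneous tensor networks in higher dimensions.

\bigskip
\textbf{APPENDIX A.} We write $\|\cdot\|_1$, $\|\cdot\|_2$ and
$\|\cdot\|_\infty$ for the trace, Hilbert--Schmidt and operator norms. For
states $\sigma,\sigma'$ and $0\leq h\leq\I$ we have
\[
|\Tr h(\sigma-\sigma')|\leq\tfrac12\|\sigma-\sigma'\|_1,\qquad
\big|\,\|\sigma\|_2^2-\|\sigma'\|_2^2\,\big|\leq2\|\sigma-\sigma'\|_1.
\]
Ky Fan's principle \cite{Bha} says that the maximum of $\Tr Q\sigma$ over
projectors of rank at most $r$ is the sum of the $r$ largest eigenvalues of
$\sigma$. For a uniformly random unit vector $\Psi$ in dimension $d$, the
variance of $\langle\Psi|O|\Psi\rangle$ is at most
$\Tr(O^\dagger O)/[d(d+1)]\leq\|O\|_\infty^2/d$.

The derivative of the logarithm at $X>0$ is the positive map
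\[
\mathcal D_X(Y)=\int_0^\infty(X+s)^{-1}Y(X+s)^{-1}ds.
\]
It satisfies $\mathcal D_X(X)=\I$ and $\mathcal D_X(\I)=X^{-1}$. Operator
concavity of the logarithm \cite{Bha} gives, for $X,Y>0$,
\begin{equation}
\mathcal D_X(X-Y)\leq\ln X-\ln Y.\label{eq:log}
\end{equation}
With $|X|=\sqrt{X^\dagger X}$, the Araki--Yamagami inequality \cite{ArYa} reads
\begin{equation}
\big\|\,|X|-|Y|\,\big\|_2\leq\sqrt2\,\|X-Y\|_2.\label{eq:AY}
\end{equation}
It applies to rectangular matrices after padding them with zeros.

\bigskip
\textbf{APPENDIX B.} Here we prove lemma 1. We compare the state of the blocks
with the moments of a sequentially generated random subspace, in the spirit of
the postselection technique \cite{ChKoRe}. The commutation of rank tests on
nested prefixes was used for testing MPS in \cite{SoWr}. Measurements built from
$\mathcal D_X$ appear in \cite{BeTo}, and the final telescoping sum is the usual
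one of universal prediction \cite{MeFe}.

\emph{The support of the blocks.} At most $N$ letters are removed from the
chain, so $S^i$ never acts on the empty word. The joint state $\varrho$ of the
$m$ blocks is therefore supported on the span of the vectors
\begin{equation}
\sum_{|w_1|,\dots,|w_m|<n}\Psi(y_0w_1y_1\cdots w_my_m)\,
|w_1\rangle\cdots|w_m\rangle,\qquad\Psi\in\mathcal C_{N,r},\label{eq:vec}
\end{equation}
where $y_0,\dots,y_m$ are arbitrary words. By (\ref{eq:rule}), such a vector is
annihilated by antisymmetrizing any $r+1$ blocks.

For $k<n$, call the first $k$ tensor factors of a block its prefix, and the rest
its suffix. We claim that (\ref{eq:vec}) is annihilated by antisymmetrizing the
prefixes of any $r+2$ blocks. Evaluate the antisymmetrized vector on a basis
state. The result is zero unless the $r+2$ prefixes are distinct and each is the
prefix of some padded word. In that case at most one of them is entirely blank.
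We can thus choose $r+1$ of them that consist of blanks followed by nonempty
words $x_1,\dots,x_{r+1}$. Group the terms according to the block that receives
the remaining prefix. Within a group, the chosen prefixes are antisymmetrized
among $r+1$ fixed blocks. If the suffix of one of these blocks contains a blank,
or if another block does not hold a padded word, every term in the group is
zero. Otherwise the group is a sum of the form (\ref{eq:rule}), with the
suffixes absorbed into the $y$'s, and it vanishes. This proves the claim.

Put $r_k=\min\{r+1,(D+1)^k\}$ for $0\leq k<n$, and $r_n=\min\{r,(D+1)^n\}$. Let
the symmetric group $S_m$ permute the first $k$ factors of the $m$ blocks, and
let $P^{[k]}_\lambda$ project onto the isotypic component with Young diagram
$\lambda$. A vector annihilated by all antisymmetrizers on $a+1$ objects lies in
the components with at most $a$ rows \cite{FuHa}. Diagrams with more than
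$(D+1)^k$ rows do not occur at all. Hence, for each $1\leq k\leq n$, $\varrho$ is
supported on
\[
P^{[k]}=\sum_{\lambda:\ \mathrm{rows}(\lambda)\leq r_k}P^{[k]}_\lambda.
\]
All the $P^{[k]}_\lambda$ commute. Indeed, for $k<k'$ a permutation of the first
$k'$ factors is the tensor product of a permutation of the first $k$ factors
with a permutation of the others, and $P^{[k]}_\lambda$ commutes with both.

\emph{A random subspace.} Let $V_0=\mathbb C$. Given $V_{k-1}$, let $V_k$ be a
Haar-random subspace of dimension $r_k$ in $V_{k-1}\otimes\mathbb C^{D+1}$, a
space of dimension $d_k=(D+1)r_{k-1}\geq r_k$. Let $\Pi_k$ project onto $V_k$,
and set $\Pi=\Pi_n$, which has rank at most $r$. By Schur--Weyl duality
\cite{FuHa}, the average of $\Pi_k^{\otimes m}$ given $V_{k-1}$ is a scalar on
each isotypic component of $(V_{k-1}\otimes\mathbb C^{D+1})^{\otimes m}$. Taking
traces determines these scalars:
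\[
\Ex\big[\Pi_k^{\otimes m}\,\big|\,V_{k-1}\big]
=(\Pi_{k-1}\otimes\I)^{\otimes m}Z_k,\qquad
Z_k=\sum_{\lambda:\ \mathrm{rows}(\lambda)\leq r_k}
\frac{s_\lambda(r_k)}{s_\lambda(d_k)}P^{[k]}_\lambda.
\]
Here $s_\lambda(a)$ is the number of semistandard tableaux of shape $\lambda$
with entries in $\{1,\dots,a\}$. By induction,
$\Ex\,\Pi^{\otimes m}=Z_1\cdots Z_n$.

A semistandard tableau is determined by the number of times each entry occurs in
each row. For the diagrams in $Z_k$ we thus have
$s_\lambda(d_k)\leq(m+1)^{r_kd_k}$, while $s_\lambda(r_k)\geq1$. The projector
$P=P^{[1]}\cdots P^{[n]}$ supports $\varrho$, commutes with
$\Ex\,\Pi^{\otimes m}$, and satisfies
\begin{equation}
\Ex\,\Pi^{\otimes m}\geq(m+1)^{-\sum_kr_kd_k}P\geq\exp(-\Theta)P.\label{eq:dom}
\end{equation}

\emph{The measurements.} For $\gamma>0$ and $0\leq j\leq m$ let
$X_j=\Ex\,\Pi^{\otimes j}+\gamma\I$, acting on the first $j$ blocks and extended
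by the identity when needed. Then $X_0=1+\gamma$ and
$X_0\geq X_1\geq\dots\geq X_m$. By (\ref{eq:dom}) and the commutation just noted,
\[
-\Tr\varrho\ln X_m\leq\Theta,\qquad\Tr\varrho X_m^{-1}\leq\exp(\Theta).
\]
The $j$th measurement returns $\Pi$ with operator density
$\mathcal D_{X_{j-1}}(\Pi^{\otimes(j-1)})$ with respect to the distribution of
$\Pi$. It has one further element, $\gamma X_{j-1}^{-1}$, for which it returns
the zero projector. These operators are positive, and their total is
$\mathcal D_{X_{j-1}}(X_{j-1})=\I$. The further element occurs with probability
at most $\gamma\exp(\Theta)$, because $X_{j-1}^{-1}\leq X_m^{-1}$. For the other
outcomes, failure is described by the operator
\[
\Ex\big[\mathcal D_{X_{j-1}}(\Pi^{\otimes(j-1)})\otimes(\I-\Pi)\big]
=\mathcal D_{X_{j-1}\otimes\I}(X_{j-1}\otimes\I-X_j)\leq\ln X_{j-1}-\ln X_j,
\]
where we used (\ref{eq:log}). Summing over $j$ gives
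\[
\sum_{j=1}^mp_j\leq\ln(1+\gamma)+\Theta+m\gamma\exp(\Theta).
\]
This is at most $\Theta+1$ for $\gamma=[1+m\exp(\Theta)]^{-1}$. \hfill$\square$

\bigskip
\textbf{APPENDIX C.} Here we prove lemma 2. We truncate the ancilla, and then
restore stationarity by minimizing a norm over gauge transformations, as in the
work of Kempf and Ness \cite{KeNe}. For a tuple $C=(C^1,\dots,C^D)$ we write
$\|C\|^2=\sum_i\|C^i\|_2^2$.

\emph{Truncation.} Let $Q$ project onto $\chi$ eigenvectors of $\sigma$ with the
largest eigenvalues, and let $\sigma_0=Q\sigma Q$. Then
$\|\sigma-\sigma_0\|_1\leq\beta$ and $\|\Phi\sigma_0-\sigma_0\|_1\leq3\beta$.
The operators $C^i=QS^i\sqrt{\sigma_0}$ are $\chi\times\chi$ matrices on the
range of $Q$, and
\[
\|S\sqrt{\sigma_0}-C\|^2=\Tr\big[(\I-Q)\Phi(\sigma_0)\big]\leq3\beta.
\]
The matrix $\sum_iC^iC^{i\dagger}=Q\Phi(\sigma_0)Q$ is within $3\beta$ of
$\sigma_0$ in trace norm. The matrix $\sigma_0-\sum_iC^{i\dagger}C^i$ is positive
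and has trace at most $3\beta$. Therefore
\begin{equation}
\Big\|\sum_i[C^i,C^{i\dagger}]\Big\|_1\leq6\beta.\label{eq:imb}
\end{equation}

\emph{Gauge transformations.} We claim that every positive definite $g$ with
$\|gCg^{-1}\|\leq\|C\|$ satisfies
\begin{equation}
\|gCg^{-1}-C\|^2\leq6\chi\beta.\label{eq:gauge}
\end{equation}
Work in an eigenbasis of $g$, with eigenvalues $\exp(a_k)$, and regard
$F_{kl}=\sum_i|C^i_{kl}|^2$ as a flow on a directed graph with $\chi$ vertices.
Its imbalances $\sum_l(F_{kl}-F_{lk})$ are the diagonal entries of the matrix in
(\ref{eq:imb}), so their absolute values sum to at most $6\beta$. Remove flows
along directed cycles, including loops, until no cycle is left, and call the
total removed $F^\circ$. The remainder is a sum of flows along paths from
vertices of positive imbalance to vertices of negative imbalance. These paths
have total weight at most $3\beta$, and each has fewer than $\chi$ edges. Thus
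$0\leq F^\circ\leq F$, the flow $F^\circ$ has no imbalance, and
$\sum_{k,l}F^\circ_{kl}\geq\|C\|^2-3\chi\beta$. The inner product of $C$ with
$gCg^{-1}$ is
\[
\sum_{k,l}F_{kl}\exp(a_k-a_l)\geq\sum_{k,l}F^\circ_{kl}(1+a_k-a_l)
=\sum_{k,l}F^\circ_{kl}\geq\|C\|^2-3\chi\beta.
\]
Expanding the square in (\ref{eq:gauge}) proves the claim.

Unitary conjugation preserves the norm. The infimum of $\|gCg^{-1}\|$ over
invertible $g$ is therefore approached along positive definite $g$ with
$\|gCg^{-1}\|\leq\|C\|$. Let $\tilde C$ be a limit point of the corresponding
tuples. Then $\|\tilde C-C\|^2\leq6\chi\beta$ by (\ref{eq:gauge}), and by
continuity $\|g\tilde Cg^{-1}\|\geq\|\tilde C\|$ for every invertible $g$.
Differentiating at $g=\I$ in Hermitian directions gives
\[
\sum_i\tilde C^i\tilde C^{i\dagger}=\sum_i\tilde C^{i\dagger}\tilde C^i
\equiv\Lambda.
\]
By polar decomposition we can write $\tilde C^i=A^i\sqrt\Lambda$, with
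$\sum_iA^{i\dagger}A^i=\I$ on the range of $Q$. The pair $(A,\Lambda)$ satisfies
(\ref{eq:stat}) exactly, with $\Tr\Lambda\leq1$.

\emph{Comparison of the local states.} We have shown that
\[
\kappa\equiv\|S\sqrt{\sigma_0}-A\sqrt\Lambda\|
\leq\sqrt{3\beta}+\sqrt{6\chi\beta}\leq5\sqrt{\chi\beta}.
\]
Regarded as block columns, these two tuples have absolute values
$\sqrt{\sigma_0}$ and $\sqrt\Lambda$. By (\ref{eq:AY}),
$\|\sqrt{\sigma_0}-\sqrt\Lambda\|_2\leq\sqrt2\kappa$, and so
$\|(S-A)\sqrt\Lambda\|\leq3\kappa$. For $w=i_1\cdots i_L$ write
\[
(S^w-A^w)\sqrt\Lambda=\sum_{k=1}^LS^{i_L}\cdots S^{i_{k+1}}
(S^{i_k}-A^{i_k})A^{i_{k-1}}\cdots A^{i_1}\sqrt\Lambda.
\]
For fixed $k$, the squared Hilbert--Schmidt norms of these terms sum over $w$ to
$\|(S-A)\sqrt\Lambda\|^2$, by $\sum_iS^{i\dagger}S^i=\I$ and the stationarity of
$\Lambda$. The two vectors
\[
\sum_{|w|=L}|w\rangle\otimes S^w\sqrt{\sigma_0},\qquad
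\sum_{|w|=L}|w\rangle\otimes A^w\sqrt\Lambda,
\]
with the Hilbert--Schmidt product on the second factor, are therefore at
distance at most $\sqrt2\kappa+3L\kappa\leq5L\kappa$. Both have norm at most
one, so their marginals on the first factor differ by at most $10L\kappa$ in
trace norm. These marginals are $\omega_L(\sigma_0)$ and the matrix
(\ref{eq:marg}). Hence (\ref{eq:marg}) is within
$\beta+10L\kappa\leq51L\sqrt{\chi\beta}$ of $\omega_L(\sigma)$. Normalizing
$\Lambda$ at most doubles this distance. If $\Lambda=0$, the estimate forces
$102L\sqrt{\chi\beta}\geq2$, and any stationary MPS will do. \hfill$\square$

\end{document}
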